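# On Two-State Reductions of Positive MCMC Samplers: The Exact Range of the Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

The diagnostic of Raftery and Lewis (1992) replaces a Markov chain by a two-state chain, obtained by splitting the state space. Brooks and Roberts (1999) showed that well chosen splits recover the true convergence rate $\rho$ of the independence sampler. We determine how much of this survives for reversible samplers with a positive transition operator.

If $r$ is the supremum of the two-state rates of such a sampler, the possible pairs $(r,\rho)$ are exactly those with
$$r\le\rho\le R(r)=\inf_{d>0}d(\coth d-1+r),$$
and data augmentation chains realise all of them. This gives the optimal form of Cheeger's inequality for positive chains, in which the usual constant $1/2$ becomes $3/4$.

If the chain is also monotone in a scalar functional, splits at the quantiles of that functional suffice. For the slice sampler the upper bound improves to $r(2-r)$, and this too is attained.

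**Keywords**: Markov chain Monte Carlo; Convergence Diagnosis; Cheeger's Inequality; Data Augmentation; Slice Sampler

## 1 Introduction

Raftery and Lewis (1992) choose the burn-in of a Markov chain Monte Carlo (MCMC) sampler by recording whether a functional lies below one of its quantiles, and fitting a two-state chain to the record. Brooks and Roberts (1999) compared the rate of this *reduced* chain with the rate of the sampler. They found that it can be much too small. For the independence sampler, however, they proved that the error vanishes as one side of the partition shrinks to the point of largest importance weight. They left open what can be said for other samplers.

The general tool available for this question is Cheeger's inequality; see Sinclair and Jerrum (1988), Lawler and Sokal (1988) and Montenegro (2007). A theorem of Peyre (2010, 2013) on mixing coefficients gives a further bound when the transition operator is positive, as it is for the independence sampler and many other standard algorithms. These bounds are not optimal for positive samplers.

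Here we find the exact range of the true rate of a positive sampler, given the best rate among its reduced chains. We also obtain sharp bounds for the slice sampler, using the same partitions as Brooks and Roberts. All rates are computed at stationarity, and we do not consider the error of estimating them from a finite run.

## 2 The Reduced Chain

Let $X^0,X^1,\ldots$ be a stationary chain whose kernel $P$ is reversible with respect to a non-degenerate distribution $\pi$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$, and $L^2_0$ for the functions of mean zero. The convergence rate $\rho$ is the norm of $P$ on $L^2_0$. For non-constant $\theta\in L^2(\pi)$, put
$$c(\theta)=\operatorname{corr}\{\theta(X^0),\theta(X^1)\}.$$

A set $A$ with $0<\pi(A)<1$ defines a reduced chain, with switching probabilities
$$\alpha_A=\mathbb P(X^1\in A\mid X^0\notin A),\qquad \beta_A=\mathbb P(X^1\notin A\mid X^0\in A)$$
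and rate
$$\rho_A=1-\alpha_A-\beta_A=1-\frac{\mathbb P(X^0\in A,\,X^1\notin A)}{\pi(A)\pi(A^c)}=c(I_A).\tag{1}$$
When $A=\{\theta\le u\}$ we write $\rho_u$. The best rates available from the quantiles of $\theta$, and from all partitions, are
$$r_\theta=\sup_u\rho_u\qquad\text{and}\qquad r_*=\sup_A\rho_A,$$
an empty supremum being zero.

We call the sampler *positive* if it is reversible and $\langle f,Pf\rangle\ge0$ for all $f\in L^2(\pi)$. In that case $\rho=\sup_\theta c(\theta)$, so that $0\le\rho_A\le\rho$. Positive samplers include the independence sampler (Liu, 1996), the random walk Metropolis algorithm with normal increments (Baxendale, 2005), and the random scan Gibbs and hit-and-run samplers (Rudolf and Ullrich, 2013). Any reversible chain becomes positive when thinned by an even factor.

A further example is the *data augmentation* chain of a pair $(X,Y)$, which draws $Y$ given $X$ and then a new $X$ given $Y$ (Liu *et al*, 1994). It is the $X$-component of the two-block Gibbs sampler, and satisfies
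$$\langle f,Pf\rangle=\mathbb E\big[\mathbb E\{f(X)\mid Y\}^2\big].\tag{2}$$

Our bounds involve the function
$$R(r)=\inf_{d>0}d(\coth d-1+r),\qquad 0\le r\le1,$$
for which $R(0)=0$ and $R(1)=1$. The derivative of $d\coth d$ is $\coth d-d/\sinh^2d$, which increases strictly from 0 to 1. Hence, for $0<r<1$, the infimum is attained at a unique $d$, and
$$r=\frac{2d-1+e^{-2d}}{2\sinh^2d},\qquad R(r)=\Big(\frac d{\sinh d}\Big)^2.\tag{3}$$
In particular $R$ is continuous and strictly increasing. Since $d\coth d\le1+d^2/3$, the choice $d=3(1-r)/2$ gives
$$1-R(r)\ge\tfrac34(1-r)^2.\tag{4}$$
Letting $d\to0$ and $d\to\infty$ in (3), we find
$$1-R(r)\sim\tfrac34(1-r)^2\quad(r\to1),\qquad R(r)\sim\tfrac12r\log(1/r)\quad(r\to0).\tag{5}$$

## 3 A General Result for Positive Samplers

**Theorem 3.1** *Let $P$ be positive.*

*(a) Let $\theta$ have distribution function $F$ and variance $\sigma^2\in(0,\infty)$ under $\pi$, and put $H(u)=\int_{-\infty}^uF(v)\,dv$. Then $2H(1-F)/\sigma^2$ is a probability density, and the average*
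$$\bar r_\theta=\frac2{\sigma^2}\int\rho_u\,H(u)\{1-F(u)\}\,du$$
*satisfies $c(\theta)\le R(\bar r_\theta)\le R(r_\theta)$.*

*(b) We have $r_*\le\rho\le R(r_*)$.*

*Conversely, every pair $(r_*,\rho)$ in $[0,1]^2$ satisfying (b) arises from a data augmentation chain.*

**Proof**: We write $\theta$ as an average of step functions, whose steps are so placed that the covariances between them decay geometrically.

Let $\mu$ be the mean of $\theta$, and let $u_0=\inf\{u:F(u)>0\}\ge-\infty$. The map $u\mapsto t=\log H(u)$ is an increasing, locally absolutely continuous bijection from $(u_0,\infty)$ to $\mathbb R$, with $dt=F(u)\,du/H(u)$. Denote its inverse by $u(t)$, put $F_t=F(u(t))$, and define
$$a_t=e^t\Big(1-\frac{I(\theta\le u(t))}{F_t}\Big)\in L^2_0,\qquad \omega(t)=\|a_t\|^2=e^{2t}\,\frac{1-F_t}{F_t}.$$
Under this change of variable, $a_t\,dt=\{F(u)-I(\theta\le u)\}\,du$. Thus, for $\pi$-almost every $x$,
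$$\int a_t(x)\,dt=\theta(x)-\mu,\qquad\int|a_t(x)|\,dt=\int|\theta(x)-\theta(y)|\,\pi(dy).\tag{6}$$
The second expression is in $L^2(\pi)$, which justifies the uses of Fubini's theorem and dominated convergence below.

For $t\le t'$,
$$\langle a_t,a_{t'}\rangle=e^{t+t'}\Big(\frac1{F_{t'}}-1\Big)=e^{-(t'-t)}\omega(t').\tag{7}$$
Integrating over $t$ and $t'$, and using (6), gives $\sigma^2=2\int\omega(t)\,dt$. Since $\omega(t)\,dt=H(u)\{1-F(u)\}\,du$, the weight in (a) is a probability density. By (1), $\langle a_t,Pa_t\rangle=\rho_{u(t)}\omega(t)$ when $F_t<1$, while $a_t=0$ when $F_t=1$. So
$$\int\omega(t)\,dt=\frac{\sigma^2}2,\qquad\int\langle a_t,Pa_t\rangle\,dt=\frac{\sigma^2}2\,\bar r_\theta.\tag{8}$$
Also $\mathbb P\{\theta(X^0)\le u,\ \theta(X^1)\le u'\}\le\min\{F(u),F(u')\}$, and therefore
$$\langle a_t,Pa_{t'}\rangle\le\langle a_t,a_{t'}\rangle\qquad\text{for all }t,t'.\tag{9}$$

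Now fix $d>0$ and a positive integer $N$. For $0\le v<2d$, set
$$f_v=2d\sum_{n=-N}^{N-1}a_{v+2dn},\qquad \theta_N=\frac1{2d}\int_0^{2d}f_v\,dv=\int_{-2dN}^{2dN}a_t\,dt.$$
Expand $\langle f_v,Pf_v\rangle$, and bound the off-diagonal terms by (9) and (7). Grouping these terms by their larger index, and using $2\sum_{j\ge1}e^{-2dj}=\coth d-1$, we obtain
$$\langle f_v,Pf_v\rangle\le4d^2\sum_{n=-N}^{N-1}\Big\{\langle a_{v+2dn},Pa_{v+2dn}\rangle+(\coth d-1)\,\omega(v+2dn)\Big\}.$$
Because $P$ is positive, the map $f\mapsto\langle f,Pf\rangle$ is convex. Jensen's inequality and (8) now give
$$\begin{aligned}\langle\theta_N,P\theta_N\rangle&\le\frac1{2d}\int_0^{2d}\langle f_v,Pf_v\rangle\,dv\\&\le2d\int\big\{\langle a_t,Pa_t\rangle+(\coth d-1)\omega(t)\big\}\,dt\\&=\sigma^2d\,(\bar r_\theta+\coth d-1).\end{aligned}$$
By (6), $\theta_N\to\theta-\mu$ in $L^2(\pi)$ as $N\to\infty$. Taking this limit, and then the infimum over $d$, proves (a). Part (b) follows on taking the supremum over $\theta$. The converse is proved in section 5.1. □

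Part (b) refers to all partitions, whereas in practice only a few functionals are monitored. Under an additional assumption, one functional is enough. Say that $P$ is *monotone in $\theta$* if

- $P(x,A)$ is a measurable function of $\theta(x)$ for every $A$, and
- $P(x,\{\theta\le u\})$ is non-increasing in $\theta(x)$ for every $u$.

For a chain on the real line with $\theta(x)=x$, this is ordinary stochastic monotonicity.

**Corollary 3.2** *Let $P$ be positive and monotone in $\theta$, and let $\mathcal C$ be the class of bounded non-decreasing functions of $\theta$ with mean zero. For each $\lambda\in(0,\rho)$ there is an $f\in\mathcal C$ with $c(f)>\lambda$. Consequently*
$$r_\theta\le\rho\le R(r_\theta).$$

**Proof**: Monotonicity gives $P\mathcal C\subset\mathcal C$. The closed linear span of $\mathcal C$ consists of all functions of $\theta$ in $L^2_0$, and so contains $PL_0^2$.

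The spectral subspace of $P$ in $L^2_0$ corresponding to $(\lambda,\rho]$ is non-zero and lies in $PL^2_0$. Some $g\in\mathcal C$ is therefore not orthogonal to it. If $m$ is the spectral measure of $g$, then
$$c(P^ng)=\frac{\int z^{2n+1}\,m(dz)}{\int z^{2n}\,m(dz)}\longrightarrow\max\operatorname{supp}m>\lambda,$$
and we may take $f=P^ng$ for large $n$.

Each non-trivial sublevel set of a function in $\mathcal C$ has the form $\{\theta\le u\}$ or $\{\theta<u\}$. Sets of the second kind are increasing limits of sets of the first, so
$$r_f\le r_\theta\qquad(f\in\mathcal C).\tag{10}$$
Theorem 3.1(a) gives $\lambda<R(r_\theta)$, and we let $\lambda\uparrow\rho$. The case $\rho=0$ is trivial. □

For such chains, then, the supremum of the Raftery–Lewis rates over all quantiles bounds the true rate from both sides.

## 4 A Result for the Slice Sampler

Write $\pi(dx)=w(x)\nu(dx)$, where $\nu$ is a $\sigma$-finite measure. After discarding a null set, we may assume that $0<w\le\operatorname{ess\,sup}w$ everywhere. From $x$, the slice sampler draws $Y$ uniformly on $(0,w(x))$, and then draws the new state from $\nu$, restricted to $\{w>Y\}$ and normalised. If $\nu$ is a proposal distribution, then $w$ is the importance weight by which Brooks and Roberts order the state space.

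This is a data augmentation chain. It is monotone in $w$, since $Y$ increases stochastically with $w(x)$, and the new value of $w$ increases stochastically with $Y$; see Roberts and Rosenthal (1999).

**Theorem 4.1** *For every slice sampler,*
$$r_w\le\rho\le r_w(2-r_w).$$
*For each value of $r_w$ in $(0,1)$, each bound is attained by a slice sampler for which $r_*=r_w$.*

**Proof**: The lower bound follows from (1), and attainment is shown in section 5.3. For the upper bound we may assume that $\rho>0$.

Let $h$ be a bounded, locally absolutely continuous function on $(0,\infty)$ with $yh'(y)$ bounded, and put $\tilde h=(yh)'$. Then $\tilde h^2=(yh^2)'+y^2h'^2$. Since $Y$ is uniform on $(0,w(X))$ given $X$,
$$\mathbb E\{\tilde h(Y)\mid X\}=h(w(X)),\qquad\mathbb E\,\tilde h(Y)^2=\|h(w)\|^2+\mathbb E\{Y^2h'(Y)^2\}.\tag{11}$$
For any $a\in L^2(\pi)$, expand the inequality $\mathbb E\big[(\mathbb E\{a(X)\mid Y\}-\tilde h(Y))^2\big]\ge0$. By (2) and (11), this gives
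$$\langle a,Pa\rangle\ge2\langle a,h(w)\rangle-\|h(w)\|^2-\mathbb E\{Y^2h'(Y)^2\}.\tag{12}$$

Fix $\lambda\in(0,\rho)$ and put $\eta=(1-\lambda)^{-1/2}>1$. By Corollary 3.2, applied to $w$, there is an $f\in\mathcal C$ with $c(f)>\lambda$. Let $G(y)=\mathbb E\{f(X)\mid Y=y\}$, taken to be zero beyond the range of $Y$, and set
$$g(y)=\frac1y\int_0^yG(z)\,dz,\qquad\theta=Pf=g(w),\qquad\sigma^2=\|\theta\|^2.$$
Then $\theta\in\mathcal C$ and $\tilde g=G$. By the Cauchy–Schwarz inequality,
$$\sigma^2\ge\frac{\langle f,Pf\rangle^2}{\|f\|^2}\ge\lambda\langle f,Pf\rangle=\lambda\,\mathbb E\,G(Y)^2>0.$$
Hence (11) yields
$$\mathbb E\{Y^2g'(Y)^2\}\le\sigma^2\Big(\frac1\lambda-1\Big)=\frac{\sigma^2}{\eta^2-1}.\tag{13}$$

Construct $H$ and $a_t$ from this $\theta$, as in the proof of Theorem 3.1. By (7) and (8),
$$\int\langle a_{t+z},a_{t+z'}\rangle\,dt=\frac{\sigma^2}2e^{-|z-z'|}.\tag{14}$$
Let $\varphi(z)=(\eta^2-1)e^{-\eta|z|}/(2\eta)$. Direct integration shows that
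$$\int\varphi(z')e^{-|z-z'|}\,dz'+\frac{2\varphi(z)}{\eta^2-1}=e^{-|z|},\qquad\int\varphi(z)e^{-|z|}\,dz=1-\frac1\eta.\tag{15}$$

The change of variable used for (6) shows that $\int\varphi(z)a_{t+z}\,dz=\psi_t(\theta)$, where $\psi_t$ has the bounded continuous derivative
$$\psi_t'(u)=\varphi(\log H(u)-t),$$
read as zero where $H(u)=0$. So $h_t=\psi_t\circ g$ may be used in (12), and
$$\int h_t'(y)^2\,dt\le g'(y)^2\int\varphi(z)^2\,dz.$$

Apply (12) with $a=a_t$ and $h=h_t$, and integrate over $t$. Using (8), (13) and (14), and dividing by $\sigma^2/2$, we get
$$\bar r_\theta\ge2\int\varphi(z)e^{-|z|}\,dz-\iint\varphi(z)\varphi(z')e^{-|z-z'|}\,dz\,dz'-\frac2{\eta^2-1}\int\varphi(z)^2\,dz.$$
By (15), the right side equals $1-1/\eta$. By (10), $r_w\ge\bar r_\theta\ge1-\sqrt{1-\lambda}$. Letting $\lambda\uparrow\rho$ gives $\rho\le1-(1-r_w)^2$. □

## 5 Examples

In the first two examples we fix $r\in(0,1)$ and take $d$ from (3).

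### 5.1 A Uniform Example

Let $(\tilde X,\tilde Y)$ be uniformly distributed on the quadrilateral
$$\{(x,y)\in(0,e^{2d})^2:\ e^{-d}<x/y<e^d\},$$
and put $X=\min(\tilde X,1)$ and $Y=\min(\tilde Y,1)$. Let $P$ be the data augmentation chain of $(X,Y)$. Its target $\pi$ has an atom at 1, and density $Cx$ on $(0,1)$ for some constant $C$. Since the pair is exchangeable, $P=T^2$, where the reversible kernel $T$ gives the law of either coordinate given the other.

We first bound all of the reduced rates. Let $\tilde X'$ be a conditionally independent copy of $\tilde X$ given $\tilde Y$. Given $\tilde X=x<1$, we have $\tilde Y=xU_1$ and $\tilde X'=xU_1U_2$, where $U_1,U_2$ are independent and uniform on $(e^{-d},e^d)$. Moreover,
$$\mathbb P(U_1U_2<1)=\frac1{4\sinh^2d}\int_{e^{-d}}^{e^d}\Big(\frac1v-e^{-d}\Big)dv=\frac r2.$$
Take $A\subset(0,1)$. By (2), Jensen's inequality and the exchangeability of $(\tilde X,\tilde X')$,
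$$\langle I_A,PI_A\rangle\le\mathbb P(\tilde X\in A,\ \tilde X'\in A)\le2\,\mathbb P(\tilde X\in A,\ \tilde X'<\tilde X)=r\,\pi(A).\tag{16}$$
Thus $\beta_A\ge1-r$. One side of every partition avoids the atom, so $r_*\le r$.

Next take $f(x)=x^{-1}I(\epsilon<x<1)$. Its mean lies in $(0,C)$, while $\|f\|^2=C\log(1/\epsilon)$. For $\epsilon e^d<x<e^{-d}$,
$$Tf(x)=f(x)\,\mathbb E(1/U_1)=\frac d{\sinh d}\,f(x).$$
Hence, for small $\epsilon$,
$$\langle f,Pf\rangle=\|Tf\|^2\ge R(r)\,C\{\log(1/\epsilon)-2d\}.$$
Letting $\epsilon\to0$ gives $\rho\ge R(r)$. But $\rho\le R(r_*)\le R(r)$ by Theorem 3.1(b), and $R$ is strictly increasing. Therefore
$$r_*=r,\qquad\rho=R(r).$$

To fill the rest of the region, let $\Pi$ denote independent sampling from $\pi$, and consider
$$P_p=pP+(1-p)\{rI+(1-r)\Pi\},\qquad0\le p\le1.$$
On $L^2_0$ this operator is $pP+(1-p)rI$. Its best reduced rate is therefore $r$, and its convergence rate is $pR(r)+(1-p)r$.

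The kernel $P_p$ is again a data augmentation chain. Its auxiliary variable consists of an independent label, with probabilities $p$, $(1-p)r$ and $(1-p)(1-r)$, together with $Y$, $X$ or a constant respectively. Finally, $\Pi$ and $I$ give the pairs $(0,0)$ and $(1,1)$. This completes the proof of Theorem 3.1.

### 5.2 A Logistic Example

In the examples of Brooks and Roberts, $\rho_u$ varies considerably with $u$. One might hope that a flat plot of $\rho_u$ indicates an accurate estimate. We show that it is compatible with the worst case of Corollary 3.2.

Let $Y$ have the logistic density $1/(2\cosh^2y)$. Given $Y=y$, let $X$ have distribution function
$$K(x\mid y)=\frac{\sinh(x+d)-\sinh y}{2\sinh d\,\cosh x},\qquad y-d\le x\le y+d.$$
This runs from 0 to 1, and differentiation gives the joint density
$$\frac{\cosh d+\sinh x\sinh y}{4\sinh d\,\cosh^2x\,\cosh^2y},\qquad|x-y|<d.$$
The numerator is positive, because it equals $\cosh d-\cosh(x-y)+\cosh x\cosh y$. The density is symmetric, so the data augmentation chain again has the form $P=T^2$, and its target is logistic. It is stochastically monotone, since $K(x\mid y)$ decreases in $y$.

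We use the elementary integrals
$$\int_{u-d}^{u+d}\frac{dy}{\cosh^2y}=\frac{\sinh2d}{D},\qquad\int_{u-d}^{u+d}\frac{\sinh y\,dy}{\cosh^2y}=\frac{2\sinh u\sinh d}{D},\tag{17}$$
where $D=\cosh^2d+\sinh^2u$. For $|u-y|<d$,
$$K(u\mid y)\{1-K(u\mid y)\}=\frac{\cosh^2d-\sinh^2u+2\cosh d\sinh u\sinh y-\cosh^2y}{4\sinh^2d\,\cosh^2u}.$$
Integrating against the density of $Y$, by means of (17), gives
$$\mathbb P(X^0\le u<X^1)=\frac{\sinh2d-2d}{8\sinh^2d\,\cosh^2u}=\frac{1-r}{4\cosh^2u}.$$
Here $F(u)\{1-F(u)\}=1/(4\cosh^2u)$. So, by (1), $\rho_u=r$ **for every** $u$.

Equation (17) also gives $\mathbb E(\sinh X\mid Y=y)=(d/\sinh d)\sinh y$. For $M>d$, the function $f(x)=\sinh x\;I(|x|<M)$ has mean zero and satisfies
$$\|f\|^2=M-\tanh M,\qquad\|Tf\|^2\ge R(r)(M-d-1).$$
Letting $M\to\infty$ and applying Corollary 3.2, we conclude that $\rho=R(r)$. For instance, every quantile may report the rate $0.639$ when the true rate is $0.9$.

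### 5.3 A Pareto Example

Consider the slice sampler with $\nu$ equal to Lebesgue measure on $(0,\infty)$, and
$$w(x)=C\min(1,x^{-\kappa}),\qquad\kappa>1.$$
Put $r=2/(1+\kappa)$, which ranges over $(0,1)$. The chain moves from $x$ to $\max(x,1)W$, where $W=V_1^{-1/\kappa}V_2$ and $V_1,V_2$ are independent and uniform on $(0,1)$.

We have $\mathbb P(W>1)=r/2$. As in (16), for $A\subset(1,\infty)$,
$$\langle I_A,PI_A\rangle\le2\,\mathbb P(X^0\in A,\ X^1>X^0)=r\,\pi(A).$$
It follows that
$$\operatorname{var}\{\mathbb P(X\in A\mid Y)\}\le r\,\pi(A)\{1-\pi(A)\}\tag{18}$$
whenever $A$ or its complement lies in $(1,\infty)$.

For a general $A$, let $p=\nu(A\cap(0,1])$, $A_0=A\setminus(0,1]$ and $A_1=A\cup(0,1]$. Every slice contains $(0,1]$, so
$$\mathbb P(X\in A\mid Y)=p\,\mathbb P(X\in A_1\mid Y)+(1-p)\,\mathbb P(X\in A_0\mid Y).$$
The left side of (18) is thus convex in $p$, and the right side is concave. The inequality holds at $p=0$ and $p=1$, and hence for every $A$. So $r_*\le r$.

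Now take $f(x)=x^{m}I(1<x<M)$, with $m=(\kappa-1)/2$. Its mean stays bounded as $M\to\infty$, while
$$\|f\|^2=C\log M,\qquad\langle f,Pf\rangle=C\,\mathbb E\{W^m(\log M-|\log W|)_+\}.$$
Therefore
$$\rho\ge\mathbb E\,W^m=\frac{4\kappa}{(1+\kappa)^2}=r(2-r).$$
Since $r_w\le r_*\le r$, the upper bound of Theorem 4.1 forces $r_w=r_*=r$ and $\rho=r(2-r)$.

For the lower bound, let $\nu$ be a probability measure, and let $w$ take two values, in the ratio $b>1$, the larger on a set of measure $p$. The range of $P$ on $L^2_0$ is spanned by the centred indicator of that set. Hence $\rho=r_*=r_w=(1-p)(1-1/b)$, which can be any number in $(0,1)$. This completes the proof of Theorem 4.1.

## 6 Discussion

Brooks and Roberts relate the reduced chain to the capacitance, or conductance,
$$\phi=\inf_A\max(\alpha_A,\beta_A),$$
through Cheeger's inequality $\rho\le1-\phi^2/2$. A known refinement is $\rho\le\sqrt{1-\phi^2}$; see Montenegro (2007). Since $r_*\le1-\phi$, Theorem 3.1 and (4) show that every positive sampler satisfies
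$$\rho\le R(1-\phi)\le1-\tfrac34\phi^2.\tag{19}$$
In section 5.1, (16) and $r_*=r$ give $\phi=1-r$. The first bound in (19) is therefore attained for every $\phi\in(0,1)$, and by (5) the constant $3/4$ is best possible.

Neither bound can be improved by restricting to finite state spaces. If $X$ in that example is replaced by its cell in successively finer dyadic partitions, the capacitance remains at least $1-r$, while the convergence rate tends to $R(r)$.

In terms of $k=1-r_*$, Lawler and Sokal (1988) give $1-\rho\ge k^2/8$, and Montenegro (2007) gives $1-\rho\ge k^2/4$. The closest earlier result is that of Peyre (2010, 2013), who found the optimal constant in an inequality of Bradley and Bryc (1985). It states that, if all correlations between the events of two $\sigma$-fields are at most $r$ in modulus, then their maximal correlation is at most $r(1-\log r)$.

For a positive chain, the Cauchy–Schwarz inequality supplies Peyre's hypothesis with $r=r_*$. The resulting bound is $1-\rho\ge(\frac12+o(1))k^2$ as $k\to0$, and $\rho\le(1+o(1))\,r_*\log(1/r_*)$ as $r_*\to0$. By (5), the true constants are $3/4$ and $1/2$ respectively. Table 1 gives some numerical values.

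| True rate $\rho$ | 0.99 | 0.9 | 0.7 | 0.4 | 0.1 |
|---|---|---|---|---|---|
| Least $r_*$, slice samplers | 0.900 | 0.684 | 0.452 | 0.225 | 0.051 |
| Least $r_*$, positive samplers | 0.885 | 0.639 | 0.388 | 0.166 | 0.028 |
| Lower bound on $r_*$ from Peyre's theorem | 0.862 | 0.588 | 0.334 | 0.132 | 0.020 |
| Greatest $\log r_*/\log\rho$, positive samplers | 12.2 | 4.26 | 2.66 | 1.96 | 1.55 |

Table 1: The worst case for the best partition.

Several of our ingredients have precedents. The decomposition (6) is the one behind Hoeffding's covariance identity. Geometrically spaced levels are used to prove Cheeger inequalities by Kwok *et al* (2013). Averaging over the shifts of a lattice is a form of the Poisson summation argument of Cohn and Elkies (2003). Peyre also proves optimality with a scale-invariant example. Koh and Jhe (2026) show that a symmetric variable $U$ with a non-negative integrable characteristic function satisfies $\mathbb EU^2\ge\frac32(\mathbb E|U|)^2$, which is the counterpart of the constant $3/4$ for a single random walk increment.

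For a small tolerance $\epsilon$, a rate $\rho$ corresponds to a burn-in of about $\log\epsilon/\log\rho$. The last row of Table 1 is thus the factor by which the best partition can understate the burn-in of a positive sampler. It is unbounded as $\rho\to1$, so the exact recovery found by Brooks and Roberts does not extend to data augmentation, even up to a constant factor.

Thinning limits the loss. If $P$ is positive, or if $P$ is reversible and $s$ is even, Theorem 3.1 applies to $P^s$. When the best reduced rate of the thinned chain is $r\in(0,1)$, the factor is at most $\log r/\log R(r)$, which tends to 1 as $r\to0$. Section 5.1 shows that this bound is attained for positive chains with $s=1$, and for reversible chains with $s=2$. We have not determined the exact bound in the remaining cases.
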